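\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\APS}{\mathsf{APS}}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\XOS}{\mathsf{XOS}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}

\title{APS Is at Most Three Times MMS\\ Under Subadditive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare two fairness benchmarks for dividing indivisible goods among equally entitled agents: the Any Price Share ($\APS$) and the Maximin share ($\MMS$). Kulkarni, Kulkarni and Mehta \cite{KKM} proved that $\APS\le 2\cdot\MMS+1$, and deduced $\APS\le 3\cdot \MMS$, for $\XOS$ valuations with binary marginals. They asked how the two shares are related under other valuations, and in particular under binary subadditive ones.

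We prove that $\APS\le 3\cdot\MMS$ for every monotone subadditive valuation, with arbitrary marginals and any number of agents. The best previous factor was $5$, due to Feige and Grinberg \cite{FG25}. Even for $\XOS$ valuations, the best factor known for every number of agents was $16/5$. Equivalently, the configuration LP for max-min allocation with identical subadditive valuations has integrality gap at most $3$.

We then show that binary marginals already capture the worst case. For each number $n\ge2$ of agents, the largest ratio $\APS/\MMS$ over subadditive valuations is attained by a valuation with binary marginals and $\MMS=1$, and it equals either $2$ or $3$. It is $2$ for two agents. Which value it takes for more agents remains open.
\end{abstract}

\section{Introduction}

In the fair division of indivisible goods, $m$ goods are to be split among $n$ agents, and agent $i$ evaluates bundles with a monotone function $v_i:2^{[m]}\to\mathbb R_{\ge0}$. A share based fairness notion tells each agent what value she is entitled to, using only her own valuation and the number of agents.

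Two such notions are the Maximin share ($\MMS$) \cite{Budish} and the Any Price Share ($\APS$) \cite{BEF}. The $\MMS$ is the largest value that $n$ disjoint bundles can all reach. The $\APS$ is the largest value that the agent can always buy with a $1/n$ fraction of the total price, however the goods are priced. By duality, $\APS$ is a fractional relaxation of $\MMS$, so $\APS\ge\MMS$. The ratio of the two shares determines how much of her $\APS$ each agent can receive when valuations are identical. It also bounds the loss when a guarantee for $\MMS$ is converted to one for $\APS$. This motivates the following question of Babaioff, Ezra and Feige \cite{BEF}.

\medskip
\textit{Question: By what factor can the $\APS$ of an agent exceed her $\MMS$?}
\medskip

Kulkarni, Kulkarni and Mehta \cite{KKM} studied this question for valuations with binary marginals. They proved that $\APS=\MMS$ for binary submodular valuations. For binary $\XOS$ valuations they proved $\APS\le2\cdot\MMS+1$, from which they obtained $\APS\le3\cdot\MMS$, and they gave an example with ratio $2$. Their upper bound uses the fact that every set contains a subset whose size and value both equal the value of the set. As they point out, this fails for binary subadditive valuations, and they left that case open. Feige and Grinberg \cite{FG25} later proved that $\APS\le5\cdot\MMS$ for all subadditive valuations. To our knowledge this is the best bound in the literature, and it is the one used in recent work such as \cite{LS}.

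We show that the factor $3$ requires neither binary marginals nor the $\XOS$ property. Subadditivity alone suffices. The result follows from a statement about hypergraphs: the matching number of a hypergraph is at least the fractional packing number of its vertex sets that are not $3$-colorable (Theorem~\ref{thm:packing}).

We also show that the binary subadditive case raised in \cite{KKM} has the same worst-case ratio as the general subadditive case, and that this ratio is an integer. We do not prove that $3$ is tight. However, the only other possible answer is $2$.

In summary, we prove the following for monotone valuations and equal entitlements.
\begin{itemize}
\item $\APS\le3\cdot\MMS$ for every subadditive valuation and every $n$ (Theorem~\ref{thm:main}).
\item Hence agents with identical subadditive valuations have a $\frac13$-$\APS$ allocation, and under arbitrary subadditive valuations every $\alpha$-$\MMS$ allocation is $\frac\alpha3$-$\APS$ (Corollary~\ref{cor:alloc}).
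\item For each $n\ge2$, the worst ratio $\APS/\MMS$ over subadditive valuations is $2$ or $3$, and it is attained with binary marginals. For $n=2$ it is $2$ (Theorem~\ref{thm:binary}).
\end{itemize}

\subsection{Further Related Work}\label{sec:related}

\paragraph{$\XOS$ valuations.} If $\alpha$-$\APS$ allocations always exist for a class of valuations, then $\APS\le\MMS/\alpha$ in that class, as one sees by giving all agents the same valuation. Chen, Li, Luo and Zhang \cite{CLLZ} obtain $\alpha=1/2$ for binary $\XOS$ valuations, so the ratio for that subclass is exactly $2$. For general $\XOS$ valuations, Feige and Grinberg \cite{FG25} obtain $4/17$, and Feige and Rashkovits \cite{FR} obtain $1/4$ even with unequal entitlements. Li and Sun \cite{LS} give $\frac5{16}$-$\MMS$ allocations, and \cite{FR} report that the proof extends to $\APS$. This gives the factor $16/5$. Feige and Grinberg \cite{FG26} have guarantees for $\XOS$ valuations that tend to $1/3$ as $n$ grows (see the account in \cite{FR}).

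\paragraph{Subadditive valuations.} Constant factor $\MMS$ allocations were recently shown to exist by Feige and Fine \cite{FF} and by Neogi, Pashkovich and Swamy \cite{NPS}, the latter with factor $1/9$. Feige \cite{Feige26} bounds the average value of the bundles in any \emph{integral} $n$-partition by twice the $\MMS$ plus the largest value of a good. The difficulty with $\APS$ is that it is defined by a fractional partition.

\paragraph{Techniques.} Our proof builds on two earlier ideas. The first is to let an agent bid an independent copy of the competition she faces. This symmetry underlies the rounding algorithm of Feige \cite{Feige09} and the analyses in \cite{FFGL,CC}. Its formulation as a fixed point that rounds the configuration LP is due to MacRury et al.\ \cite{MNP}. The second idea, from \cite{NPS}, is that a large fractional packing of valuable sets helps such bidding, while a small one yields useful dual prices.

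In \cite{NPS} the two cases produce two allocations, which are merged at a further loss in value. We instead prove two linear lower bounds on a single matching number, and take a convex combination. To make the constants meet, we mix two kinds of bids and pool nearby bids, in the spirit of ironing \cite{Myerson}. The mixture was suggested by the load thresholds for cuckoo hashing with two or three choices per key \cite{Cuckoo}.

\section{Notation and Preliminaries}

\textit{Notation.} We write $[k]=\{1,\dots,k\}$. For a vector $p$ indexed by goods, $p(S)=\sum_{g\in S}p_g$.

\smallskip\noindent
\textbf{Model.} There are $n$ equally entitled agents and a set $[m]$ of goods. A valuation is a monotone function $v:2^{[m]}\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. An allocation is a partition of $[m]$ into $n$ possibly empty bundles. Both shares concern a single agent, so we omit her index.

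\subsection{Fairness Notions}

\paragraph{Any Price Share.} The $\APS$ of $v$ is
\[
\APS=\min_{p\ge0,\ p([m])=1}\ \max_{S:\ p(S)\le1/n}v(S).
\]
We use the following equivalent form, from \cite{BEF}.

\begin{definition}\label{def:aps}
The $\APS$ of $v$ is the largest $z$ for which there is a probability distribution on sets of value at least $z$ under which each good appears with probability at most $1/n$.
\end{definition}

This is also the optimum of the configuration LP for maximizing the minimum value among $n$ agents who all have valuation $v$.

\paragraph{Maximin Share.} The $\MMS$ of $v$ is the corresponding integral optimum,
\[
\MMS=\max_{(A_1,\dots,A_n)}\ \min_{j\in[n]}v(A_j),
\]
where the maximum is over allocations. An allocation is $\alpha$-$\APS$ (or $\alpha$-$\MMS$) if each agent receives at least $\alpha$ times her $\APS$ (or $\MMS$).

\subsection{Valuation Functions}

A valuation is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is $\XOS$ if it is a pointwise maximum of nonnegative additive functions, and every such valuation is subadditive. It has \emph{binary marginals} if $v(S\cup\{g\})-v(S)\in\{0,1\}$ for all $S$ and $g$.

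\subsection{Packing Preliminaries}

\paragraph{Poor and rich sets.} Let $\D\subseteq2^{[m]}$ be a \emph{downward closed family}, by which we mean that $\emptyset\in\D$ and that subsets of members are members. We call the sets in $\D$ \emph{poor} and all other sets \emph{rich}. Let $\nu$ be the largest number of pairwise disjoint rich sets.

For $k\ge1$, let $\C_k$ be the family of sets that are not a union of $k$ poor sets. Thus $\C_1$ consists of the rich sets, and $\C_1\supseteq\C_2\supseteq\C_3$. In the hypergraph whose edges are the rich sets, $\nu$ is the matching number and $\C_k$ consists of the vertex sets that are not $k$-colorable. Two facts are immediate from the definition.
\begin{enumerate}
\item[(F1)] If $S\in\C_k$ is a union of $k$ sets, then one of these sets is rich.
\item[(F2)] If $S\in\C_3$ and $I$ is poor, then $S\setminus I\in\C_2$.
\end{enumerate}

\paragraph{Fractional packings.} A \emph{fractional packing} of $\C_k$ is a nonnegative vector $(\lambda_S)_{S\in\C_k}$ with $\sum_{S\ni g}\lambda_S\le1$ for each good $g$. Let $P_k$ be the largest total weight of such a packing, with $P_k=0$ if $\C_k$ is empty. By LP duality there are prices $p\ge0$ such that
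\begin{equation}\label{eq:dual}
p([m])=P_2\qquad\text{and}\qquad p(T)\ge1\quad\text{for all }T\in\C_2 .
\end{equation}

\paragraph{Fixed points.} We use the Schauder--Tychonoff theorem: a continuous map from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point.

\section{Subadditive Valuations}\label{sec:main}

The main result of this section is Theorem~\ref{thm:main}. We derive it from the combinatorial Theorem~\ref{thm:packing}.

\begin{theorem}\label{thm:main}
For every number $n$ of agents and every monotone subadditive valuation, $\APS\le3\cdot\MMS$.
\end{theorem}

\begin{theorem}\label{thm:packing}
For every downward closed family, $\nu\ge P_3$.
\end{theorem}

\noindent
\textbf{Proof Idea.} Call a set poor if its value is at most $\MMS$. Then $\nu\le n-1$, while $\APS>3\cdot\MMS$ would give $P_3\ge n$. So the work lies in Theorem~\ref{thm:packing}.

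We compare $\nu$ and $P_3$ through the intermediate quantity $P_2$. If $P_2$ is small, then the prices in \eqref{eq:dual} guide a greedy algorithm to many disjoint rich sets. Once rich singletons are removed, this gives $\nu\ge4P_3-2P_2$ (Lemma~\ref{lem:greedy}). If $P_2$ is large, we sample sets from the packings of $\C_2$ and $\C_3$ and let them compete for the goods. This gives $\nu\ge\frac25(P_2+P_3)$ (Lemma~\ref{lem:random}). The first bound is at least $P_3$ when $P_2\le\frac32P_3$, and the second is at least $P_3$ when $P_2\ge\frac32P_3$.

\subsection{A Greedy Bound}

\textbf{Algorithm.} Fix prices $p$ that satisfy \eqref{eq:dual}. Algorithm~\ref{alg:greedy} repeatedly removes a cheapest rich set. It terminates because rich sets are nonempty. We use it only to prove existence, so its running time is irrelevant.

\begin{algorithm}[h]
\caption{Cheapest rich set first}\label{alg:greedy}
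\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A downward closed family $\D$ and prices $p$}
\Output{Pairwise disjoint rich sets}
$R\gets[m]$, $r\gets0$\;
\While{$R$ is rich}{
$r\gets r+1$\;
Let $A_r$ be a rich subset of $R$ of minimum price\;
$R\gets R\setminus A_r$\;
}
\Return $A_1,\dots,A_r$
\end{algorithm}

As in \cite{KKM}, the analysis spreads an equal charge over each selected bundle. Here we spread it in proportion to $p$, rather than uniformly.

\begin{lemma}\label{lem:greedy}
If every singleton is poor, then $\nu\ge4P_3-2P_2$.
\end{lemma}

\begin{proof}
Let $A_1,\dots,A_r$ be the output of Algorithm~\ref{alg:greedy}. Since $R$ only shrinks, $p(A_1)\le\dots\le p(A_r)$. Set $q_g=p_g/p(A_j)$ if $g\in A_j$ and $p(A_j)>0$, and set $q_g=0$ for all other goods. Then $q([m])\le r\le\nu$. We show that
\begin{equation}\label{eq:charge}
q(S)\ge4-2p(S)\qquad\text{for every }S\in\C_3 .
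\end{equation}

Fix $S\in\C_3$ and let $\sigma=p(S)-1$. If $I\subseteq S$ is poor, then $p(S\setminus I)\ge1$ by (F2) and \eqref{eq:dual}. Hence
\begin{equation}\label{eq:poor}
p(I)\le\sigma\qquad\text{for every poor }I\subseteq S.
\end{equation}
As $p(S)\ge1$, some good of $S$ has positive price. Its singleton is poor, so $\sigma>0$. An inclusion-minimal rich set $T\subseteq S$ is the union of the poor sets $\{g\}$ and $T\setminus\{g\}$, for any $g\in T$. So \eqref{eq:poor} gives $p(T)\le2\sigma$ for each such $T$.

Let $U$ be the union of the bundles $A_j$ with $p(A_j)\le2\sigma$. These bundles form an initial segment of the output. Once they are removed, the algorithm either stops or selects a set of price more than $2\sigma$. In both cases $[m]\setminus U$ has no rich subset of price at most $2\sigma$. Therefore $S\setminus U$ contains no minimal rich set, and so it is poor. By (F2), $S\cap U\in\C_2$, and thus $p(S\cap U)\ge1$.

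Every $g\in U$ satisfies $q_g\ge p_g/(2\sigma)$. This includes goods in bundles of price zero, for which $p_g=0$. Using $x+1/x\ge2$ with $x=2\sigma$, we get
\[
q(S)\ \ge\ \frac{p(S\cap U)}{2\sigma}\ \ge\ \frac1{2\sigma}\ \ge\ 2-2\sigma\ =\ 4-2p(S),
\]
which is \eqref{eq:charge}.

Finally, let $\lambda$ be an optimal fractional packing of $\C_3$. Each good carries weight at most $1$, so
\[
\nu\ \ge\ q([m])\ \ge\ \sum_S\lambda_Sq(S)\ \ge\ 4P_3-2\sum_S\lambda_Sp(S)\ \ge\ 4P_3-2p([m])\ =\ 4P_3-2P_2.\qedhere
\]
\end{proof}

\subsection{A Randomized Bound}

\begin{lemma}\label{lem:random}
For every downward closed family, $\nu\ge\frac25(P_2+P_3)$.
\end{lemma}

We will generate random \emph{requests}. A request names a set $S$ and a time $B_g\in[0,1]$ for each $g\in S$, and each good goes to the request that asks for it first. The times are drawn so that a request for a set in $\C_k$ receives a rich set with probability at least $1/k$, for $k\in\{2,3\}$.

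Let $\U$ be the set of Borel probability measures on $[0,1]^m$ under which each coordinate is uniform on $[0,1]$. The coordinates may be dependent. For $\mu\in\U$ we define two types of random time vector $B\in[0,1]^m$. All the draws below are independent.

\begin{description}
\item[Type 2.] Draw $Y\sim\mu$. Draw two uniform points from $[0,3/4]$ and call them $a<b$. Define
\[
\varphi_0(y)=y,\qquad
\varphi_-(y)=\begin{cases}a&\text{if }a<y<b,\\ y&\text{otherwise,}\end{cases}\qquad
\varphi_+(y)=\begin{cases}b&\text{if }a<y<b,\\ y&\text{otherwise.}\end{cases}
\]
Let $\varphi$ be $\varphi_0$, $\varphi_-$ or $\varphi_+$, with probabilities $\frac12,\frac14,\frac14$ respectively. Set $B_g=\varphi(Y_g)$ for all $g$.
\item[Type 3.] Draw $Y,Z\sim\mu$ and set $B_g=\max\{Y_g,Z_g\}$ for all $g$.
\end{description}

Our first claim is that these vectors do well against competition distributed as $\mu$.

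\begin{claim}\label{clm:mirror}
Let $k\in\{2,3\}$, $S\in\C_k$ and $\mu\in\U$. Let $B$ be a time vector of type $k$, and let $X\sim\mu$ be independent of $B$. Then $\{g\in S:B_g<X_g\}$ is rich with probability at least $1/k$.
\end{claim}

\begin{proof}
Let $k=3$. Almost surely $X_g,Y_g,Z_g$ are distinct for every $g$. Partition $S$ into three parts according to which of these numbers is largest. By (F1), some part is rich. As $X,Y,Z$ are independent and identically distributed, the three parts have the same distribution. The part on which $X$ is largest is the set in the claim, so it is rich with probability at least $1/3$.

Let $k=2$, and condition on $a$ and $b$. Let $s_0,s_-,s_+$ be the probabilities that the set in the claim is rich when $\varphi$ is $\varphi_0,\varphi_-,\varphi_+$ respectively. Almost surely $X_g,Y_g,a,b$ are distinct for every $g$. Partitioning $S$ according to the larger of $X_g$ and $Y_g$ shows, as before, that $s_0\ge1/2$. Next we check that
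\begin{equation}\label{eq:cover}
S=\{g\in S:\varphi_-(Y_g)<X_g\}\ \cup\ \{g\in S:\varphi_+(X_g)<Y_g\}.
\end{equation}
If $Y_g<X_g$, then $g$ is in the first set, since $\varphi_-(Y_g)\le Y_g$. Suppose instead that $X_g<Y_g$ and that $g$ is not in the second set. Then $X_g<Y_g\le\varphi_+(X_g)$, which forces $a<X_g<Y_g<b$. Hence $\varphi_-(Y_g)=a<X_g$, and $g$ is in the first set. This proves \eqref{eq:cover}.

The first set in \eqref{eq:cover} is rich with probability $s_-$. Exchanging $X$ and $Y$ shows that the second is rich with probability $s_+$. By (F1), $s_-+s_+\ge1$. The required probability is therefore $\frac12s_0+\frac14(s_-+s_+)\ge\frac12$.
\end{proof}

Our second claim limits how often a good is requested early.

\begin{claim}\label{clm:rate}
For a time vector $B$ of type $k$, the function $F_k(y)=\Pr[B_g\le y]$ depends on neither $g$ nor $\mu$. It is continuous on $[0,1]$, and $F_k(0)=0$. Moreover,
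\begin{equation}\label{eq:rate}
\tfrac45F_2(y)+\tfrac65F_3(y)\ \le\ -\ln(1-y)\qquad\text{for all }y\in[0,1).
\end{equation}
\end{claim}

\begin{proof}
Clearly $F_3(y)=y^2$. To compute $F_2(y)$, condition on $a$ and $b$, which almost surely differ from $y$. If $y\notin[a,b]$, then $\Pr[\varphi(Y_g)\le y]=y$ for all three choices of $\varphi$. If $a<y<b$, this probability is $y$ for $\varphi_0$, is $b$ for $\varphi_-$, and is $a$ for $\varphi_+$. So $F_2(y)=y$ for $y\ge3/4$. The pair $(a,b)$ has density $32/9$ on $0<a<b<3/4$, so for $y\le3/4$,
\begin{align*}
F_2(y)&=y+\frac14\cdot\frac{32}9\int_0^y\!\int_y^{3/4}(a+b-2y)\,db\,da\\
&=y+\frac89\,y\Big(\frac34-y\Big)\Big(\frac38-y\Big)\ =\ \frac54y-y^2+\frac89y^3 .
\end{align*}
These formulas give everything except \eqref{eq:rate}.

For $y\le3/4$, the left side of \eqref{eq:rate} is $y+\frac25y^2+\frac{32}{45}y^3$. Since $-\ln(1-y)\ge\sum_{j=1}^6y^j/j$, the right side exceeds the left by at least $y^2h(y)$, where
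\[
h(y)=\frac1{10}-\frac{17}{45}y+\frac{y^2}4+\frac{y^3}5+\frac{y^4}6 .
\]
Tangent lines at $2/5$ give $y^3\ge\frac{12}{25}y-\frac{16}{125}$ and $y^4\ge\frac{32}{125}y-\frac{48}{625}$ for $y\ge0$. Therefore
\[
h(y)\ \ge\ \frac{y^2}4-\frac{269}{1125}y+\frac{77}{1250}\ \ge\ \Big(\frac y2-\frac6{25}\Big)^2+\frac1{250}\ >\ 0 .
\]

For $3/4\le y<1$, the left side of \eqref{eq:rate} is $\frac45y+\frac65y^2$. At $y=3/4$ it equals $1.275<\ln4$. On this interval its derivative is at most $16/5$, while the derivative of the right side is at least $4$. So \eqref{eq:rate} holds here as well.
\end{proof}

\begin{remark}
The maps $\varphi_-$ and $\varphi_+$ are needed for \eqref{eq:rate}. With $\varphi_0$ alone we would have $F_2(y)=y$, and the left side at $y=1/2$ would be $0.7>\ln2$. Rounding on a random interval lowers $F_2$ near $1/2$ and raises it where \eqref{eq:rate} has slack. By Claim~\ref{clm:mirror}, this costs nothing in the guaranteed success probability.
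\end{remark}

\noindent
\textbf{The request process.} Let $c_2=4/5$ and $c_3=6/5$, and let $\lambda^{(k)}$ be an optimal fractional packing of $\C_k$. Put $\Lambda=c_2P_2+c_3P_3$. We assume $\Lambda>0$, since otherwise Lemma~\ref{lem:random} is trivial.

Given $\mu\in\U$, a random request $(k,S,B)$ is drawn as follows. Choose the pair $(k,S)$, with $k\in\{2,3\}$ and $S\in\C_k$, with probability $c_k\lambda^{(k)}_S/\Lambda$. Then draw a fresh time vector $B$ of type $k$. The \emph{request process for $\mu$} consists of $N$ independent requests, where $N$ is Poisson with mean $\Lambda$. For each good $g$, let $M_g$ be the least $B_g$ among the requests whose set contains $g$, with $M_g=\infty$ if there is no such request.

We now choose $\mu$ so that the competition created by this process is no stronger than a sample from $\mu$.

\begin{claim}\label{clm:fixed}
There is $\mu\in\U$ such that the request process for $\mu$ can be coupled with a vector $X\sim\mu$ satisfying $X_g\le M_g$ for all $g$.
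\end{claim}

\begin{proof}
Start with any $\mu\in\U$. For $y\in[0,1]$, the number of requests with $g\in S$ and $B_g\le y$ is Poisson. Hence $\Pr[M_g\le y]=G_g(y)$, where
\[
G_g(y)=1-\exp\Big(-\sum_{k\in\{2,3\}}c_kF_k(y)\sum_{S\ni g}\lambda_S^{(k)}\Big).
\]
By Claim~\ref{clm:rate}, $G_g$ does not depend on $\mu$, is continuous and nondecreasing, and has $G_g(0)=0$. The inner sums are at most $1$, so \eqref{eq:rate} gives $G_g(y)\le y$ on $[0,1]$.

Let $W$ be uniform on $[0,1]$ and independent of the process, and define
\[
X_g=\begin{cases}G_g(M_g)&\text{if }M_g<\infty,\\ G_g(1)+(1-G_g(1))\,W&\text{if }M_g=\infty.\end{cases}
\]
Then $X_g\le M_g$. The first case has probability $G_g(1)$, and by continuity of $G_g$ it contributes Lebesgue measure on $[0,G_g(1)]$ to the law of $X_g$. The second case contributes Lebesgue measure on $[G_g(1),1]$. So $X_g$ is uniform, and the law $\Phi(\mu)$ of $X$ belongs to $\U$. It remains to find a fixed point of $\Phi:\U\to\U$.

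Give the finite signed measures on $[0,1]^m$ the topology of weak convergence. The probability measures form a compact metrizable subset, and $\U$ is a nonempty closed convex subset of it. To see that $\Phi$ is continuous, let $\mu_t\to\mu$ in $\U$. Let $\omega$ collect all the randomness other than the samples from $\mu$: the number $N$, the pairs $(k,S)$, the points $a,b$ and the map $\varphi$ of each type 2 request, and $W$. The law of $\omega$ does not depend on $\mu$.

For fixed $\omega$, the vector $X$ is a function of a finite number $\ell$ of independent samples. This function is continuous except possibly where a coordinate of a sample equals one of the finitely many points $a,b$. That set is null under $\mu^{\otimes\ell}$, because the coordinates are uniform. Since $\mu_t^{\otimes\ell}\to\mu^{\otimes\ell}$, the continuous mapping theorem gives
\[
\E_{\mu_t}[f(X)\mid\omega]\ \longrightarrow\ \E_\mu[f(X)\mid\omega]
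\]
for each continuous $f:[0,1]^m\to\mathbb R$. Bounded convergence over $\omega$ now gives $\Phi(\mu_t)\to\Phi(\mu)$. By the Schauder--Tychonoff theorem, $\Phi$ has a fixed point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Run the request process for the measure $\mu$ of Claim~\ref{clm:fixed}. A request $(k,S,B)$ receives each $g\in S$ for which $B_g$ is strictly smaller than the time of every other request whose set contains $g$. It \emph{succeeds} if the set it receives is rich. The received sets are disjoint, so at most $\nu$ requests succeed in every outcome.

Let $\theta_j$ be the probability that a random request succeeds when there are exactly $j$ other independent requests. By symmetry, the expected number of successes is
\[
\sum_{j\ge1}e^{-\Lambda}\frac{\Lambda^j}{j!}\cdot j\,\theta_{j-1}\ =\ \Lambda\sum_{j\ge0}e^{-\Lambda}\frac{\Lambda^j}{j!}\,\theta_j .
\]
The last sum is the probability that one extra request $(k,S,B)$ succeeds against an independent copy of the whole process. Let $M$ and $X$ belong to this copy, as in Claim~\ref{clm:fixed}. The extra request receives
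\[
\{g\in S:B_g<M_g\}\ \supseteq\ \{g\in S:B_g<X_g\},
\]
where $X\sim\mu$ is independent of $(k,S,B)$. By Claim~\ref{clm:mirror}, given $(k,S)$ it succeeds with probability at least $1/k$. Hence
\[
\nu\ \ge\ \Lambda\sum_{k\in\{2,3\}}\ \sum_{S\in\C_k}\frac{c_k\lambda^{(k)}_S}{\Lambda}\cdot\frac1k\ =\ \frac{c_2}2P_2+\frac{c_3}3P_3\ =\ \frac25(P_2+P_3).\qedhere
\]
\end{proof}

\subsection{Combining the Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Suppose first that every singleton is poor. Adding the inequality of Lemma~\ref{lem:greedy} to five times that of Lemma~\ref{lem:random} gives
\[
6\nu\ \ge\ (4P_3-2P_2)+(2P_2+2P_3)\ =\ 6P_3 .
\]

In general, let $L$ be the set of goods whose singleton is rich. Let $\nu'$ and $P'_k$ be the parameters of the restriction of $\D$ to $[m]\setminus L$. The singletons of $L$ can be added to any collection of disjoint rich subsets of $[m]\setminus L$. In any fractional packing, the sets that meet $L$ have total weight at most $|L|$. So for every $k$,
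\begin{equation}\label{eq:singletons}
\nu\ge\nu'+|L|\qquad\text{and}\qquad P_k\le P'_k+|L| .
\end{equation}
The first case gives $\nu'\ge P_3'$, and therefore $\nu\ge P_3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\D=\{S:v(S)\le\MMS\}$, which is downward closed. If there were $n$ disjoint rich sets, we could extend them to an allocation in which every bundle has value more than $\MMS$. Hence $\nu\le n-1$.

Suppose that $\APS>3\cdot\MMS$. By subadditivity, a union of three poor sets has value at most $3\cdot\MMS$. So every set in the distribution of Definition~\ref{def:aps} belongs to $\C_3$. Multiplying the probabilities by $n$ gives a fractional packing of $\C_3$ of weight $n$. Then $P_3\ge n>\nu$, which contradicts Theorem~\ref{thm:packing}.
\end{proof}

\begin{corollary}\label{cor:alloc}
Consider equally entitled agents with monotone subadditive valuations.
\begin{enumerate}
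\item Every $\alpha$-$\MMS$ allocation is an $\frac\alpha3$-$\APS$ allocation.
\item If the valuations are identical, then a $\frac13$-$\APS$ allocation exists, and the configuration LP for max-min allocation has integrality gap at most $3$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, apply Theorem~\ref{thm:main} to each agent. With identical valuations, an allocation that attains the $\MMS$ is a $1$-$\MMS$ allocation, and the fractional and integral optima are $\APS$ and $\MMS$ respectively. This gives the second part.
\end{proof}

\section{Subadditive Valuations with Binary Marginals}\label{sec:binary}

We now return to the class singled out in \cite{KKM}. Let $\rho_n$ be the supremum of $\APS/\MMS$ for $n$ agents, over all $m$ and all monotone subadditive valuations on $[m]$ with $\MMS>0$.

\begin{theorem}\label{thm:binary}
For every $n\ge2$ we have $\rho_n\in\{2,3\}$, and there is a subadditive valuation with binary marginals for which $\MMS=1$ and $\APS=\rho_n$. Moreover, $\rho_2=2$.
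\end{theorem}

\noindent
\textbf{Proof Idea.} We replace a valuation by the function that counts how many poor sets are needed to cover a bundle. This makes the marginals binary, and it rounds the ratio of the two shares up to an integer.

\begin{claim}\label{clm:cover}
Let $\D$ be a downward closed family in which every singleton is poor. If $\nu\le n-1$ and $P_k\ge n$, then there is a subadditive valuation with binary marginals that has $\MMS=1$ and $\APS\ge k+1$.
\end{claim}

\begin{proof}
Let $w(S)$ be the least number of poor sets whose union is $S$, with $w(\emptyset)=0$. This function is monotone and subadditive. It has binary marginals because singletons are poor. A set is rich exactly when $w(S)\ge2$, so $\nu\le n-1$ gives $\MMS\le1$. There are at least $P_k\ge n$ goods, so $\MMS=1$. Finally, dividing an optimal packing of $\C_k$ by $P_k$ gives a distribution as in Definition~\ref{def:aps}, on sets of value at least $k+1$.
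\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Take the points of $n-1$ disjoint Fano planes as goods, and call a set poor if it contains no line. Any two lines of the same plane meet, so $\nu=n-1$. Weight $1/3$ on each line shows that $P_1\ge7(n-1)/3\ge n$. By Claim~\ref{clm:cover}, some binary subadditive valuation has $\MMS=1$ and $\APS\ge2$. Hence $\rho_n\ge2$, and this valuation attains $\rho_n$ if $\rho_n=2$.

Suppose that $\rho_n>2$, and take a subadditive $v$ with $\APS>2\cdot\MMS$. Let $\D=\{S:v(S)\le\MMS\}$. As in the proof of Theorem~\ref{thm:main}, we have $\nu\le n-1$ and $P_2\ge n$. Let $L$ be the set of goods whose singleton is rich, and replace each good of $L$ by a triple of new goods. Call a set poor in the new instance if its part in $[m]\setminus L$ belongs to $\D$ and it has at most one good from each triple.

All singletons are now poor. Every minimal rich set lies within $[m]\setminus L$ or is a pair within a triple, and each triple belongs to the new $\C_2$. By \eqref{eq:singletons}, the new family has matching number $\nu'+|L|\le n-1$, and its $\C_2$ has a fractional packing of weight $P_2'+|L|\ge n$. Claim~\ref{clm:cover} gives a binary subadditive valuation with $\MMS=1$ and $\APS\ge3$. By Theorem~\ref{thm:main}, $\rho_n=3$, and this valuation attains it.

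It remains to exclude $\rho_n>2$ when $n=2$. In that case the family $\D$ above would have $\nu\le1$ and $P_2\ge2$. Let $T$ be a minimal rich set. Its complement is poor, since $\nu\le1$. For each $S\in\C_2$, fact (F1) then shows that $S\cap T$ is rich, and so $T\subseteq S$ by minimality. Thus all sets of $\C_2$ share a good, and $P_2\le1$, a contradiction.
\end{proof}

\section{Conclusion}

We proved that $\APS\le3\cdot\MMS$ for all monotone subadditive valuations under equal entitlements. We also showed that the worst ratio is $2$ or $3$, and that it already occurs with binary marginals.

Deciding between these two values for $n\ge3$ is the main question left open. The value $2$ would follow from the inequality $\nu\ge P_2$, which we have not been able to prove or refute. It is also open whether the additive bound $\APS\le2\cdot\MMS+1$ of \cite{KKM} holds for all binary subadditive valuations. Theorem~\ref{thm:main} gives it when $\MMS\le1$.

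Finally, our arguments are existential. It would be useful to know whether a $\frac13$-$\APS$ allocation for identical subadditive valuations can be found with polynomially many demand queries.

\end{document}
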